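# Position: In High Dimension, Alternating Optimal Transport Succeeds in Two Rounds or Never

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Alternating Optimal Transport (LAOT) pairs two snapshots of a cell population by alternating an optimal assignment with a least-squares fit. Its existing guarantee concerns only the first assignment. We ask how much measurement time the later rounds buy. Consider $n$ Gaussian cells with $d=n^{\alpha}$ features and a transition $I+tE$, where $E$ has independent, standardized, sub-Gaussian entries. For $1/2<\alpha<1$, we prove that LAOT has the sharp critical time
$$\Delta=\frac{1}{(1-\sqrt{1-\alpha})\sqrt{2\log n}}.$$
Before $\Delta$, the second round recovers every pair, even if the first round gets almost every pair wrong. After $\Delta$, all rounds repeat the first matching. The result extends to measurement noise, and we also prove a recovery guarantee for $\alpha\le 1/2$. The proof determines how many pairs an optimal assignment gets right below its own recovery threshold. It then shows that the second round compares this number with $d$.

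## 1. Introduction

Many learning problems come without the correspondence between inputs and outputs. Single-cell perturbation analysis is one example: a population is recorded before and after an intervention, and both the pairing and the transition map are unknown.

The usual response is to estimate the two unknowns in turn. Jafari, Shakeri and Daneshmand (2026) do this with LAOT. They prove that its first assignment is correct when the time between snapshots is short, and they observe an abrupt loss of recovery at longer times. Their theorem does not locate this collapse. It also leaves open whether alternation improves on a single assignment.

This paper answers both questions for a centered version of their synthetic model. **When $\sqrt n\ll d\ll n$, LAOT recovers the whole matching if its first assignment has more than about $d$ correct pairs, and never moves if it has fewer. Counting these pairs gives the critical time, including its leading constant.** At that time the correct pairs form a polynomially small fraction of the population. Thresholds for recovering a positive fraction therefore cannot locate it.

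## 2. Related Work

The closest results fall into three groups.

**(1) A Single Assignment.** Dai et al. (2019, 2023) and Kunisky & Niles-Weed (2022) give recovery thresholds and error counts for matching correlated Gaussian samples. Wee et al. (2026) establish an all-or-nothing transition in high dimension. Theorem 5.1 works inside the "nothing" phase and finds the exponent of the number of correct pairs. To our knowledge this exponent was not known.

**(2) Matching under an Unknown Map.** Grave et al. (2019) note that alternation tends to stall in poor local minima. Even et al. (2024) analyze one step of an orthogonal variant under polynomially small noise, and leave the iteration open. Niu et al. (2026) recover the matching under an unknown rotation at constant correlation, by counting trees.

**(3) Repairing a Partly Correct Matching.** Zhang & Li (2023) use a leave-one-out analysis to solve shuffled regression from a fixed pairing with a constant fraction of correct pairs. Yu et al. (2021) study partly correct seeds in graph matching. The tendency of a high-dimensional fit to confirm its own labels is known for $k$-means (Silva-Sánchez & Lederman, 2025).

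**Challenge.** LAOT fits its map to a pairing that is almost entirely wrong and was optimized on the same data. A sharp threshold requires counting the rare correct pairs. It also requires showing that the many wrong pairs do not bias the fit.

## 3. Problem Statement

The initial states are $x_1,\dots,x_n\in\mathbb R^d$. At time $t\ge0$ we observe, in unknown order,
$$y_i=Wx_i+\sigma\xi_i,\qquad W=I+tE,$$
where $\xi_i$ is measurement noise. LAOT does not depend on the order of its inputs, so we take the true matching to be the identity.

**Algorithm 1** (LAOT; Jafari et al., 2026). Put $W_0=I$ and $A=\sum_i x_ix_i^\top$. For $k=1,2,\dots$, compute
$$\pi_k\in\arg\max_{\pi\in S_n}\sum_i\langle y_{\pi(i)},W_{k-1}x_i\rangle,\qquad W_k=\sum_i y_{\pi_k(i)}x_i^\top A^{-1}.$$

These steps minimize $\sum_i|y_{\pi(i)}-W'x_i|^2$ over $\pi$ and over $W'$, respectively. Throughout,
$$M=\#\{i:\pi_1(i)=i\},\qquad \ell=\sqrt{2\log n}.$$
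The time $t$ may depend on $n$. We write $\|\cdot\|$ for the operator norm and "w.h.p." for probability tending to one.

## 4. Trackability Analysis

### 4.1. Assumptions

**Gaussian states.** We use the initial states of the original experiment, up to an irrelevant scale, and allow noise.

**Assumption 4.1.** *The vectors $x_i,\xi_i$ are independent $N(0,I_d)$, and $d=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. The explained fraction of variance,*
$$r=\frac{\|W\|_F^2}{\|W\|_F^2+d\sigma^2}\in(0,1],$$
*is fixed. The noiseless model is $r=1$.*

**Unstructured dynamics.** The deterministic matrix $E$ should have no dominant direction and little correlation with its transpose.

**Assumption 4.2.** *We have $\|E\|_F=(1+o(1))d$ and $\|E\|=O(\sqrt d)$. Also,*
$$\operatorname{tr}E=O(d),\qquad \operatorname{tr}E^2=o(d^2),\qquad \operatorname{tr}(E^2E^\top)=O(d^2).$$

**Example 4.3** (Independent entries). Let the entries of $E$ be i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Then Assumption 4.2 holds w.h.p. The norm estimates are standard (Vershynin, 2018), and the three traces have second moments $O(d)$, $O(d^2)$ and $O(d^3)$. This covers the uniform entries of Jafari et al. after centering and rescaling.

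### 4.2. The Critical Time of LAOT

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, define*
$$\Delta=\frac{\sqrt r}{\bigl(1-\sqrt{\min(\alpha,1-\alpha)}\bigr)\sqrt{2\log n}}.$$
*For every fixed $\varepsilon\in(0,1)$, the following hold w.h.p.*

- ***Trackable regime** ($t\le(1-\varepsilon)\Delta$). We have $\pi_k=\mathrm{id}$ for all $k\ge2$.*
- ***Frozen regime** ($t\ge(1+\varepsilon)\Delta$ and $\alpha>1/2$). We have $\pi_k=\pi_1$ and $W_k=W_1$ for all $k\ge1$. Moreover, $M=o(d)$ and $\|W_1\|_F=o(\|W\|_F)$.*

Appendix A deduces this from the two theorems of Section 5.

In the noiseless model, Theorem B.1 of Jafari et al. certifies times of order at most $(nd)^{-1/2}$. Theorem 5.1 below shows that a single assignment gets almost every pair wrong beyond $\sqrt r/\ell$. For $\alpha>1/2$, alternation extends this time by exactly the factor $1/(1-\sqrt{1-\alpha})$. The factor tends to $2+\sqrt2$ as $\alpha\downarrow1/2$, equals $2$ at $\alpha=3/4$, and tends to $1$ as $\alpha\uparrow1$.

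## 5. Round-by-Round Analysis

Assumptions 4.1 and 4.2 remain in force.

### 5.1. The first round: counting correct pairs

**Theorem 5.1.** *Suppose $\sqrt r/(t\ell)\to\theta\in[0,\infty]$, and put $\kappa=1-(1-\theta)_+^2$. If $\theta>0$, then w.h.p.*
$$M=n^{\kappa+o(1)}.$$
*If $\theta=0$, then $M\le n^{o(1)}$ w.h.p.*

The formula has a simple interpretation. After normalization, a true pair has weight roughly $N(\theta\ell,1)$, while the best false partner offers about $\ell$. About $n^\kappa$ true pairs exceed that level.

The difficulty is that an assignment is global. Breaking a true pair forces a chain of reassignments, and its cost could protect many weaker true pairs. We rule this out by symmetry. If such chains were expensive, newly added cells would form cycles among themselves more often than exchangeability allows. The proof is in Appendix B.

That proof also covers the usual database alignment model $y_i=\rho x_i+\sqrt{1-\rho^2}\,\xi_i$ with $d=n^{\alpha+o(1)}$. If $\rho\sqrt d/\ell\to\theta\in(0,1)$, maximum likelihood matches $n^{\theta(2-\theta)+o(1)}$ records correctly.

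### 5.2. The second round: evidence against memory

Let $\pi$ be either $\pi_1$ or the identity. Let $M_\pi$ be its number of fixed points and $\widehat W$ its least-squares fit. The next assignment maximizes the sum of the scores
$$S_{ij}=\frac{rn}{\|W\|_F^2}\langle y_j,\widehat Wx_i\rangle .$$

**Theorem 5.2.** *For any sequence of times and every fixed $\varepsilon>0$, w.h.p. all $i,j$ satisfy*
$$\bigl|S_{ij}-rM_\pi\mathbf 1_{\{j=i\}}-d\,\mathbf 1_{\{j=\pi(i)\}}\bigr|\le\varepsilon(M_\pi+d)+n^\varepsilon\Bigl(\sqrt n+\frac nd\Bigr).\tag{1}$$
*In addition, w.h.p.*
$$\|\widehat W\|_F\le n^\varepsilon\Bigl(\sqrt{d/n}+d^{-1/2}+M_\pi/n\Bigr)\|W\|_F.\tag{2}$$

The proof is in Appendix C. Each cell has two distinguished candidates. Its true partner receives $rM_\pi$, pooled from all the correct pairs. Its previous partner receives $d$, because the regression was trained on that pair. When $\alpha>1/2$, the last term of (1) is $o(d)$ for small $\varepsilon$. Comparing row maxima then gives the following rule.

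**Corollary 5.3.** *Let $\alpha>1/2$ and $\varepsilon>0$. Then w.h.p. both implications hold:*
$$rM\ge(1+\varepsilon)d\ \Longrightarrow\ \pi_2=\mathrm{id},\qquad rM\le(1-\varepsilon)d\ \Longrightarrow\ \pi_2=\pi_1.$$

Without noise, $d$ labelled pairs are what ordinary regression needs to determine $W$. LAOT needs asymptotically the same number, although they are hidden among wrong pairs.

## 6. Alternative Views

**Hardness view: collapse reflects intractability.** The transition proved here belongs to the algorithm. If $\sigma=0$ and $W$ is invertible, the two snapshots have the same leverage scores. Sorting them recovers the matching at any such time (Pananjady et al., 2017). An abrupt collapse of LAOT is therefore not, by itself, evidence of computational hardness.

**Geometric view: more features help.** Higher dimension separates the cells, but it also strengthens the term $d$ in (1). Above $\sqrt n$ features, the factor gained by alternation decreases with $\alpha$. This factor does not depend on the normalization of $E$.

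## 7. Discussion and Limitations

For $\alpha\le1/2$ we prove recovery only. The term $n/d$ in (1) then matters, and later rounds may make further progress. We do not claim that $\Delta$ is sharp in that range.

Assumption 4.2 excludes symmetric $E$. It also excludes uncentered uniform entries, whose mean creates one very large singular value. As in the original formulation, both snapshots contain the same cells.

The results are asymptotic and are not accompanied by experiments. They do not describe the window $t=(1+o(1))\Delta$, and convergence may be slow at the scale $\sqrt{\log n}$.

## A. Proof of Theorem 4.4 (The Critical Time)

By passing to subsequences, assume $\sqrt r/(t\ell)\to\theta\in[0,\infty]$.

**Trackable regime.** Here $\theta>1-\sqrt{\min(\alpha,1-\alpha)}$, so $\kappa>\max(\alpha,1-\alpha)\ge1/2$. By Theorem 5.1, $M$ exceeds $d+\sqrt n+n/d$ by a positive power of $n$. By (1), every row of $S$ has a strict maximum on the diagonal. Hence $\pi_2=\mathrm{id}$. Applying (1) to the identity, for which $M_\pi=n$, shows that all later rounds return the identity.

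**Frozen regime.** Here $\theta<1-\sqrt{1-\alpha}$, so $\kappa<\alpha$. Thus $M\le n^{-c}d$ for some $c>0$. Corollary 5.3 gives $\pi_2=\pi_1$, as a unique maximizer. It follows that $W_2=W_1$ and that all later rounds repeat. The bound on $W_1$ follows from (2). ∎

## B. Proof of Theorem 5.1 (Counting Correct Pairs)

**Conventions.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. The notation $\widetilde O$ hides powers of $\log n$. A bar denotes the average of the entries of a vector or matrix.

Put
$$z_i=(x_i,\xi_i)\in\mathbb R^{2d},\qquad J=[\,I\ \ 0\,],\qquad V=[\,W\ \ \sigma I\,].$$
Then $x_i=Jz_i$, $y_i=Vz_i$ and $\|W\|_F^2=r\|V\|_F^2$. Let $Z$ be the matrix with columns $z_i$.

**Gaussian tools.** We use four standard facts.

- **(G1)** For fixed $Q$, w.o.p. $|z_j^\top Qz_i-\mathbf 1_{\{i=j\}}\operatorname{tr}Q|\le\|Q\|_F\log^2n$ for all $i,j$. If a centered Gaussian quadratic form $q$ has variance $v=O(1)$ and a matrix of norm $O(d^{-1/2})$, then $\log\mathbb Ee^{\beta q}=(1+o(1))v\beta^2/2$ for $\beta=O(\ell)$. Both statements follow by diagonalization.
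- **(G2)** W.o.p., $\|Z\|\le2\sqrt n$ and $\|A/n-I\|=o(1)$.
- **(G3)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2L^2}$. This applies to a maximum of jointly Gaussian variables with variances at most $L^2$.
- **(G4)** (Chatterjee, 2005.) If two Gaussian vectors in $\mathbb R^K$ have equal means and covariances that differ entrywise by at most $\delta$, their expected maxima differ by at most $2\sqrt{\delta\log K}$.

**Reduction to bilinear weights.** The matching $\pi_1$ maximizes $\sum_i z_{\pi(i)}^\top Bz_i$, where $B=V^\top J/\|V\|_F$. Assumption 4.2 gives $\|W\|_F^2=(1+o(1))(d+t^2d^2)$ uniformly in $t$. Consequently,
$$\|B\|_F=1,\qquad \|B\|=\frac{\|V\|}{\|V\|_F}=O(d^{-1/2}),\qquad \operatorname{tr}B=\frac{(1+o(1))\sqrt r}{\sqrt{t^2+1/d}}+O(1).$$
In particular, $\operatorname{tr}B/\ell\to\theta$.

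By (G1), all weights are w.h.p. within $O(\ell)$ of their means. If $\theta=\infty$, this gives $\pi_1=\mathrm{id}$. If $\theta<\infty$, then $t\ge c/\ell$, and so $\operatorname{tr}B^2=\operatorname{tr}W^2/\|V\|_F^2\to0$. It suffices to prove the following statement.

**Proposition B.1.** *Let $w_{ij}=z_j^\top Bz_i+\lambda\mathbf 1_{\{i=j\}}$, where the deterministic $B,\lambda$ satisfy*
$$\|B\|_F\to1,\quad \|B\|=O(d^{-1/2}),\quad \operatorname{tr}B^2\to0,\quad \frac{\operatorname{tr}B+\lambda}{\ell}\to\theta\in[0,\infty).\tag{3}$$
*Let $M$ count the fixed points of the permutation maximizing $\sum_iw_{i\pi(i)}$. Then $\mathbb EM\le n^{\kappa+o(1)}$. If $\theta>0$, then $M\ge n^{\kappa-o(1)}$ w.h.p.*

The count $M$ is nondecreasing in $\lambda$. The case $\theta\ge1$ therefore follows from the case $\theta<1$, which we assume for the rest of this appendix.

We record three consequences of (3).

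First, $B$ and $B^\top$ are linearly independent. Distinct matchings between given sets of rows and columns thus have distinct weight polynomials. All optimal matchings are almost surely unique.

Second, (G1) shows that w.o.p.
$$\text{the Gram matrix of }(B^\top z_j)_j,\ (Bz_k)_k\text{ is entrywise within }\delta=o(1)\text{ of }I.\tag{4}$$

Third, $H=n^{-1}\max_\pi\sum_iw_{i\pi(i)}$ is $O(n^{-1/2})$-Lipschitz on the ball $\|Z\|_F\le2\sqrt{nd}$. The complement has probability at most $e^{-cnd}$. Applying (G3) after projection onto this ball gives
$$H=\mathbb EH+\widetilde O(n^{-1/2})\quad\text{w.o.p.}\tag{5}$$

### B.1. Inserting cells into an optimal assignment

We follow the cavity viewpoint on random assignment (see Aldous, 2001). Call the first $N=n-1$ cells the *base*, and let $\phi$ be its optimal permutation. An *optimal dual* is a pair $f,g\in\mathbb R^N$ with $f_k+g_j\ge w_{kj}$, and with equality when $j=\phi(k)$.

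Give the arc $h\to k$ the length $c(h,k)=w_{k\phi(k)}-w_{h\phi(k)}$. Optimality excludes negative cycles. Let $\operatorname{dist}$ denote shortest-path distance, and define
$$D(k,\phi(h))=w_{h\phi(h)}+\operatorname{dist}(h,k).$$
A vector $f$ is the row part of an optimal dual exactly when $f_k-f_h\le c(h,k)$ for all $h,k$. The triangle inequality gives three properties.

- **(D1)** Every optimal dual satisfies $D(k,j)\ge f_k+g_j$.
- **(D2)** For each $j$, the vector $D(\cdot,j)$ is the row part of an optimal dual.
- **(D3)** For each $b\in\mathbb R^N$, the vector $g_j=\min_k(D(k,j)-b_k)$ is the column part of an optimal dual. Its row part is $f_h=\max_k(b_k-\operatorname{dist}(h,k))$.

Now add a fixed number $m$ of new cells. For new cells $i,i'$, possibly equal, put
$$T_{ii'}=\max_{j,k\le N}\{w_{ij}+w_{ki'}-D(k,j)\}.$$
This is the largest gain of an alternating path from row $i$ through the base to column $i'$.

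The symmetric difference of $\phi$ and a perfect matching of all $N+m$ cells consists of alternating cycles and $m$ alternating paths. The cycles have no positive gain. Each path joins a new row to a new column, either directly or through the base. This gives two rules for the enlarged optimum $\pi$.

- **(I1)** If $m=1$, then almost surely $\pi(n)=n$ exactly when $w_{nn}>T_{nn}$. Otherwise $(\pi(n),\pi^{-1}(n))$ is the maximizing pair $(j,k)$ in $T_{nn}$.
- **(I2)** Let $\chi$ permute the new cells. Suppose each $w_{i\chi(i)}$ exceeds all $T_{ii'}$ and all other $w_{ii'}$ with $i'$ new. Then $\pi$ agrees with $\chi$ on the new cells.

### B.2. The gain from an insertion

For independent standard normals $\zeta_j$, write $\psi(g)=\mathbb E\max_{j\le N}(\zeta_j-g_j)$.

**Lemma B.2.** *W.o.p., uniformly over all optimal duals,*
$$\psi(g)\le\ell-\bar g+o(\ell),\qquad \psi(f)\le\ell-\bar f+o(\ell),\qquad \bar f+\bar g=\ell+o(\ell).$$

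*Proof.* We have $f_k=\max_j(w_{kj}-g_j)$ and the symmetric identity for $g$. By (G1), both vectors therefore have oscillation at most $K=\lceil\log^3n\rceil$. Shift the dual so that $g\in[0,K]^N$.

Partition the base into $K$ nearly equal sets $\mathcal J$. Let $\psi_{\mathcal J}$ be the version of $\psi$ with the maximum restricted to $\mathcal J$. By (G3),
$$\psi(g)\le\max_{\mathcal J}\psi_{\mathcal J}(g)+O(\sqrt{\log K}).$$

Fix $\mathcal J$ and a deterministic $g\in\{0,\dots,K\}^N$. Condition on the cells in $\mathcal J$, assuming they satisfy (4). The variables
$$F_k=\max_{j\in\mathcal J}(w_{kj}-g_j),\qquad k\notin\mathcal J,$$
are independent, and each is $O(1)$-Lipschitz in $z_k$. By (G4), their mean is $\psi_{\mathcal J}(g)+o(\ell)$. Their average is thus at least $\psi_{\mathcal J}(g)-\varepsilon\ell$, except with probability $e^{-c\varepsilon^2n\log n}$.

There are only $e^{O(n\log\log n)}$ choices of $(\mathcal J,g)$. A union bound and rounding extend the estimate to all $g\in[0,K]^N$, with an additional error $O(1)$.

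For an optimal dual, $F_k\le f_k$. The average of $f$ outside $\mathcal J$ is $\bar f+O(1)$. Hence
$$\psi(g)\le\bar f+o(\ell).\tag{6}$$
Choosing the index of the largest $\zeta_j$ gives $\psi(g)\ge\ell-\bar g-o(\ell)$. Therefore $\bar f+\bar g\ge\ell-o(\ell)$.

Conversely, $\bar f+\bar g$ is the optimal weight per cell. Its expectation is at most $\mathbb E\max_jw_{1j}$, which is at most $\ell+o(\ell)$ by (G1) and $\theta<1$. Now (5), applied to the base, proves the third claim. Together with (6), this proves the first. Transposing $B$ proves the second. ∎

Call the base *good* if it satisfies (4) and Lemma B.2. Define
$$\tau=2\ell-\bar D.$$
By (D1), a good base has $\tau\le\ell+o(\ell)$.

**Lemma B.3.** *Conditionally on a good base, the following hold uniformly.*

*(a) Suppose the stacked new cells have the form $(I+\Theta)\omega$, where $\omega$ is standard Gaussian and the deterministic $\Theta$ has norm $O(\ell/\sqrt d)$. Then w.h.p. all $T_{ii'}\le\tau+o(\ell)$.*

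*(b) For standard Gaussian new cells and fixed $\varepsilon>0$, w.o.p. all $T_{ii'}\ge\tau-\varepsilon\ell$.*

*Proof.* First take standard Gaussian new cells, and put $a_j=w_{ij}$ and $b_k=w_{ki'}$. By (4), the centered Gaussian vector $(a,b)$ has covariance entrywise within $\delta$ of the identity. This includes the case $i=i'$.

**Upper bound.** By (G4), replacing $(a,b)$ by independent standard normals changes $\mathbb ET_{ii'}$ by $o(\ell)$. For these normals, (D3) and Lemma B.2 give
$$\mathbb E_aT_{ii'}\le\ell+o(\ell)+\frac1N\sum_j\max_k\{b_k-D(k,j)\}.$$
Average over $b$, and use (D2) and Lemma B.2. This gives $\mathbb ET_{ii'}\le2\ell-\bar D+o(\ell)$. Now (G3) proves (a) for $\Theta=0$.

Introducing $\Theta$ changes each $a_j$ and $b_k$ by a centered Gaussian with standard deviation $O(\ell/\sqrt d)$. W.h.p. it therefore changes $T_{ii'}$ by $o(1)$.

**Lower bound.** For a fixed integer $p$,
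$$T_{ii'}\ge T^{(p)}:=\max_{|\mathcal J|=|\mathcal K|=p}\ \frac1{p^2}\sum_{j\in\mathcal J,\,k\in\mathcal K}\{a_j+b_k-D(k,j)\}.$$
For independent standard normals, take $\mathcal J$ and $\mathcal K$ to index the $p$ largest entries of $a$ and $b$. These sets are independent and uniform, so $\mathbb ET^{(p)}\ge2\ell-\bar D-o(\ell)$.

The maximum involves at most $N^{2p}$ variables. Thus (G4) transfers this estimate to the actual $(a,b)$. Each variable has variance at most $2/p+4\delta$. By (G3),
$$\mathbb P(T^{(p)}<\tau-\varepsilon\ell)\le2n^{-p\varepsilon^2/12}$$
for large $n$. Since $p$ is arbitrary, (b) follows. ∎

### B.3. Exchangeability determines the gain

**Lemma B.4.** *For every fixed $\varepsilon>0$, w.o.p. $\tau\ge(1-\varepsilon)\ell$.*

*Proof.* Let $\mathcal A$ be the event that the base is good and $\tau<(1-\varepsilon)\ell$. Fix $u$ with $\max(\theta,1-\varepsilon)<u<1$, and put $\beta=u\ell$.

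Add $m\ge3$ independent standard Gaussian cells $\eta_1,\dots,\eta_m$. Let $\mathcal C$ be the event that they form a cycle of the enlarged optimum, in this order. The $N+m$ cells are exchangeable, and a permutation has at most $(N+m)/m$ cycles of length $m$. Therefore
$$\mathbb P(\mathcal C)\le N^{1-m}.\tag{7}$$

To bound this probability from below, define another law $\mathbb Q$ for the new cells. With independent standard Gaussian $\omega_k$, set
$$\eta_1=\omega_1,\qquad \eta_k=\omega_k+\beta B\omega_{k-1}\quad(1<k<m),$$
$$\eta_m=\omega_m+\beta B\omega_{m-1}+\beta B^\top\omega_1.$$

Expand the weight $\eta_{k'}^\top B\eta_k$. Every term has variance $O(1)$, and the terms containing $\beta^2$ have mean $O(\beta^2d^{-1/2})$. With indices modulo $m$, the remaining mean is
$$\begin{cases}\beta\|B\|_F^2=(u+o(1))\ell,&k'=k+1,\\ \beta\operatorname{tr}B^2=o(\ell),&k'=k-1,\\ \operatorname{tr}B,&k'=k,\\ 0,&\text{otherwise.}\end{cases}$$
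After adding $\lambda$, the diagonal weights are $(\theta+o(1))\ell$ w.h.p. On $\mathcal A$, Lemma B.3(a) also gives $T_{ii'}\le(1-\varepsilon+o(1))\ell$ w.h.p. By (I2), $\mathcal C$ has conditional $\mathbb Q$-probability $1-o(1)$ on $\mathcal A$.

The map $\omega\mapsto\eta$ is triangular with determinant one. Expanding the squares shows that w.h.p.
$$\sum_k|\eta_k|^2-\sum_k|\omega_k|^2=m\beta^2+o(\ell^2).$$
On this event, $d\mathbb P/d\mathbb Q=n^{-mu^2+o(1)}$. Hence $\mathbb P(\mathcal C\mid\text{base})\ge n^{-mu^2-o(1)}$ on $\mathcal A$. Comparing with (7) gives
$$\mathbb P(\mathcal A)\le n^{1-m(1-u^2)+o(1)}.$$
Since $m$ is arbitrary, the lemma follows. ∎

### B.4. Proof of Proposition B.1

**Upper bound.** Fix $0<\varepsilon<1-\theta$. Lemmas B.3(b) and B.4 give $T_{nn}\ge(1-\varepsilon)\ell$ w.o.p. The weight $w_{nn}$ has variance $\|B\|_F^2+\operatorname{tr}B^2=1+o(1)$. By (I1), (G1) and exchangeability,
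$$\mathbb EM\le n\,\mathbb P\bigl(w_{nn}\ge(1-\varepsilon)\ell\bigr)+o(1)\le n^{1-(1-\varepsilon-\theta)^2+o(1)}.$$
Let $\varepsilon\downarrow0$.

**Lower bound.** Fix $1-\theta<u<1$ and $\varepsilon>0$ with $u^2(1+2\varepsilon)<1$. Put
$$\beta=u\ell,\qquad q(z)=z^\top Bz-\operatorname{tr}B,\qquad L(z)=e^{\beta q(z)}/\mathbb Ee^{\beta q}.$$
Tilting the law of $z_n$ by $L$ makes it Gaussian with covariance $(I-\beta(B+B^\top))^{-1}$. Diagonalization shows that $q(z_n)$ then has mean $(1+o(1))\beta$ and variance $1+o(1)$. Lemma B.3(a) applies to this law. Thus, w.h.p. under the tilt,
$$w_{nn}=(\theta+u+o(1))\ell>\ell+o(\ell)\ge T_{nn},$$
and cell $n$ is fixed.

Let $L'=L\,\mathbf 1_{\{q\le(1+\varepsilon)\beta\}}$. Then $\mathbb EL'\to1$, and (G1) gives $L'\le n^{u^2(1+2\varepsilon)+o(1)}=o(n)$. Chebyshev's inequality yields $\sum_iL'(z_i)=(1+o(1))n$ w.h.p.

By the tilted estimate, the cells that are not fixed contribute $o(n)$ to this sum in expectation. The fixed cells therefore contribute at least $n/2$ w.h.p. It follows that
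$$M\ge n^{1-u^2(1+2\varepsilon)-o(1)}.$$
Let $u\downarrow1-\theta$ and $\varepsilon\downarrow0$. ∎

## C. Proof of Theorem 5.2 (The Second-Round Scores)

By passing to subsequences, assume again that $\sqrt r/(t\ell)\to\theta$. We return to $B=V^\top J/\|V\|_F$ and $\lambda=0$. If $\theta=\infty$, then $\pi_1=\mathrm{id}$ w.h.p., so only the identity needs to be treated.

### C.1. Wrong pairs create little bias

Define
$$\Gamma=\frac{\sqrt d\,V^\top WJ}{\|V\|_F^2},\qquad \gamma_{ij}=z_j^\top\Gamma z_i-r\sqrt d\,\mathbf 1_{\{i=j\}},\qquad R_\pi=\sum_i\gamma_{i\pi(i)}.$$
Here $\operatorname{tr}\Gamma=r\sqrt d$ and $\|\Gamma\|=O(d^{-1/2})$. By (G1), all $\gamma_{ij}=\widetilde O(1)$ w.o.p.

**Lemma C.1.** *W.h.p., $|R_{\pi_1}|\le n^{o(1)}\bigl(n/\sqrt d+n^{3/4}+n^\kappa\bigr)$.*

*Proof.* The claim is immediate when $\kappa=1$. Assume $\theta<1$, so that $t\ge c/\ell$. Assumption 4.2 gives
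$$\operatorname{tr}(W^2W^\top)=d+3t\operatorname{tr}E+t^2(\operatorname{tr}E^2+2\|E\|_F^2)+t^3\operatorname{tr}(E^2E^\top)=O(\ell t^3d^2).$$
Since $\|V\|_F\asymp td$ and $\sigma^2\le\|V\|_F^2/d$, we obtain
$$\operatorname{tr}(\Gamma B)=\frac{\sqrt d\operatorname{tr}(W^2W^\top)}{\|V\|_F^3}=O\Bigl(\frac\ell{\sqrt d}\Bigr),\qquad \operatorname{tr}(\Gamma B^\top)=\operatorname{tr}(\Gamma B)+\frac{\sqrt d\,\sigma^2\operatorname{tr}B}{\|V\|_F^2}=O\Bigl(\frac\ell{\sqrt d}\Bigr).\tag{8}$$

**Reduction to an expectation.** For $s=\pm n^{-1/4}$, consider the weights $w_{ij}+s\gamma_{ij}$. They satisfy (3) with $B_s=B+s\Gamma$, $\lambda_s=-sr\sqrt d$ and the same $\theta$. Let $\pi^s$ be their optimal permutation and $H(s)$ its weight per cell. Optimality gives
$$sR_{\pi_1}/n\le H(s)-H(0)\le sR_{\pi^s}/n.$$
Apply (5) to the middle expression, and take expectations in the second inequality. For both signs of $s$, w.o.p.
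$$sR_{\pi_1}/n\le s\,\mathbb E\gamma_{n\pi^s(n)}+\widetilde O(n^{-1/2}).\tag{9}$$

**Bounding the expectation.** Condition on the base. For a pair $a=(j,k)$, put
$$v_a=B_s^\top z_j+B_sz_k,\qquad u_a=\Gamma^\top z_j,\qquad D_a=D(k,j),$$
where $D$ is computed from the perturbed weights. Let $a_*$ maximize $\langle z_n,v_a\rangle-D_a$. By (I1), $\gamma_{n\pi^s(n)}=\langle z_n,u_{a_*}\rangle$ unless $\pi^s(n)=n$.

By (4), (8) and (G1), the base satisfies w.o.p.
$$|v_a|\le2,\qquad |v_a-v_b|^2\ge1\ \ (a\ne b),\qquad |\langle u_a,v_b\rangle|\le\delta':=\widetilde O(d^{-1/2}+n^{-1/4}).$$

As in the proof of (G4), smooth the maximum using probabilities $p_a\propto\exp\{\beta(\langle z_n,v_a\rangle-D_a)\}$. Gaussian integration by parts in $z_n$ gives
$$\mathbb E\sum_ap_a\langle z_n,u_a\rangle=\frac\beta2\,\mathbb E\sum_{a,b}p_ap_b\langle u_a-u_b,v_a-v_b\rangle.$$
The same identity holds with $v$ in place of $u$. Also, $|\langle u_a-u_b,v_a-v_b\rangle|\le4\delta'|v_a-v_b|^2$. Hence
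$$\Bigl|\mathbb E\sum_ap_a\langle z_n,u_a\rangle\Bigr|\le4\delta'\,\mathbb E\sum_ap_a\langle z_n,v_a\rangle\le4\delta'\,\mathbb E\max_a\langle z_n,v_a\rangle=O(\delta'\ell).$$
Letting $\beta\to\infty$ gives $\mathbb E\langle z_n,u_{a_*}\rangle=O(\delta'\ell)$.

Now remove the conditioning. Proposition B.1 gives $\mathbb P(\pi^s(n)=n)\le n^{\kappa-1+o(1)}$, and all $\gamma_{nj}=\widetilde O(1)$ w.o.p. The exceptional events contribute negligibly by Cauchy–Schwarz. Therefore
$$|\mathbb E\gamma_{n\pi^s(n)}|\le n^{o(1)}\bigl(d^{-1/2}+n^{-1/4}+n^{\kappa-1}\bigr).$$
Substitution in (9) proves the lemma. ∎

### C.2. A uniform bound on cross-products

Put $\nu=\sqrt n+n/d+M_\pi/\sqrt d$.

**Lemma C.2.** *W.o.p., for every permutation $\pi$ and every $\mathcal K\subseteq[n]$,*
$$\Bigl\|\sum_{k\in\mathcal K}z_{\pi(k)}x_k^\top\Bigr\|_F=\widetilde O(d\nu).$$

*Proof.* The sum over the fixed points in $\mathcal K$ has squared norm
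$$\sum_{k,h}\langle z_k,z_h\rangle\langle x_k,x_h\rangle=\widetilde O(M_\pi d^2+M_\pi^2d)$$
by (G1), where $k,h$ range over those fixed points.

The remaining arcs $k\to\pi(k)$ form paths and cycles. They can be split into three classes, each consisting of vertex-disjoint arcs.

Fix any such class and condition on the cells at its tails. These are independent of the cells at its heads. If the matrix of tail vectors $x_k$ has norm at most $2\sqrt n$, the Frobenius norm of the sum has mean at most $3d\sqrt n$. It is also $2\sqrt n$-Lipschitz in the heads. By (G3), it exceeds $3d\sqrt n+n\log n$ with probability at most $2e^{-n\log^2n/8}$.

There are at most $(n+1)^n$ possible classes. A union bound and (G2) finish the proof. ∎

Write $\Sigma=\sum_kz_{\pi(k)}x_k^\top$. Since $\widehat W=V\Sigma A^{-1}$, Lemma C.2 and (G2) prove (2).

### C.3. Proof of the entrywise expansion

Put $G=dV^\top V/\|V\|_F^2$ and $P_{ki}=x_k^\top A^{-1}x_i$. Then $\operatorname{tr}G=d$, $\|G\|=O(1)$, and
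$$S_{ij}=\frac nd\sum_k(z_j^\top Gz_{\pi(k)})P_{ki}.\tag{10}$$
The following estimates hold w.o.p.:
$$z_j^\top Gz_j=(1+o(1))d,\qquad z_j^\top Gz_k=\widetilde O(\sqrt d)\quad(k\ne j),$$
$$P_{ii}=(1+o(1))d/n,\qquad P_{ki}=\widetilde O(\sqrt d/n)\quad(k\ne i).$$
The first three follow from (G1) and (G2). For the fourth, Sherman–Morrison gives $|P_{ki}|\le|x_k^\top(A-x_ix_i^\top)^{-1}x_i|$. The expression inside the absolute value is Gaussian given the cells other than $i$.

**Terms involving $i$ or $j$.** Fix $U=\{i,j\}$. At most four terms of (10) have $k\in U$ or $\pi(k)\in U$. Such a term equals $(1+o(1))d$ if $k=i$ and $\pi(i)=j$. Otherwise it is $\widetilde O(\sqrt d)$.

**The remaining terms.** Let $\Sigma'$ be $\Sigma$ with these terms removed. Put
$$A_U=A-\sum_{k\in U}x_kx_k^\top,\qquad Q=\frac nd\,G\Sigma'A_U^{-1}J.$$
Lemma C.2 gives $\|Q\|_F=\widetilde O(\nu)$.

Although $Q$ depends on the cells in $U$, it belongs to a short list that does not. The remaining part of $\pi_1$ is the unique optimal matching from
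$$[n]\setminus(U\cup\pi_1^{-1}U)\quad\text{to}\quad[n]\setminus(U\cup\pi_1U).$$
There are at most $n^4$ choices for these two sets. For each choice, the optimal matching depends only on cells outside $U$. The case $\pi=\mathrm{id}$ adds one candidate.

Condition on the cells outside $U$ and apply (G1) to every candidate. For the realized $Q$, w.o.p.
$$z_j^\top Qz_k=\mathbf 1_{\{k=j\}}\operatorname{tr}Q+\widetilde O(\nu),\qquad k\in U.$$
We have $A^{-1}x_i=A_U^{-1}\bigl(x_i-\sum_{k\in U}P_{ki}x_k\bigr)$. The remaining terms of (10) therefore sum to
$$z_j^\top Q\Bigl(z_i-\sum_{k\in U}P_{ki}z_k\Bigr)=(\mathbf 1_{\{i=j\}}-P_{ji})\operatorname{tr}Q+\widetilde O(\nu).$$
If $i\ne j$, this is $\widetilde O(\nu)$, because $|\operatorname{tr}Q|\le\sqrt{2d}\,\|Q\|_F$.

If $i=j$, compare $\operatorname{tr}Q$ with $\mu=\frac nd\operatorname{tr}(G\Sigma A^{-1}J)$, which does not depend on $i$. We have $\|A_U^{-1}-A^{-1}\|_F=O(d/n^2)$, and each term removed from $\Sigma$ contributes $O(1)$ to $\mu$. Hence $\operatorname{tr}Q=\mu+\widetilde O(\nu)$. Uniformly in $i,j$, we obtain
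$$S_{ij}=(1+o(1))\mu\,\mathbf 1_{\{j=i\}}+(1+o(1))d\,\mathbf 1_{\{j=\pi(i)\}}+\widetilde O(\nu).\tag{11}$$

**Identifying $\mu$.** Define $\widetilde S_i=n\langle Wx_i,\widehat Wx_i\rangle/\|V\|_F^2$. This is (10) with $j=i$ and with the leading $z_i^\top$ replaced by $z_i^\top J^\top J$. Since $QJ^\top J=Q$, we have $\operatorname{tr}(J^\top JQ)=\operatorname{tr}Q$. The preceding argument, applied to $J^\top JQ$, gives
$$\widetilde S_i=(1+o(1))\mu+O(d)\mathbf 1_{\{\pi(i)=i\}}+\widetilde O(\nu).$$

On the other hand, the normal equations give the exact identity
$$\frac1n\sum_i\widetilde S_i=\frac{\operatorname{tr}(W^\top\widehat WA)}{\|V\|_F^2}=\frac{\sum_k\langle Wx_k,y_{\pi(k)}\rangle}{\|V\|_F^2}=rM_\pi+\frac{R_\pi}{\sqrt d}.$$
Since $d=o(n)$, it follows that
$$\mu=(1+o(1))rM_\pi+O\bigl(|R_\pi|/\sqrt d\bigr)+\widetilde O(\nu).$$

For the identity, $R_\pi/\sqrt d=\widetilde O(n/\sqrt d)=o(M_\pi)$.

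For $\pi_1$, apply Lemma C.1 and note that $n^{3/4}/\sqrt d\le\sqrt n+n/d$. The term $n^{\kappa+o(1)}/\sqrt d$ is $o(M)$ when $\theta>0$, by Theorem 5.1, and is $o(1)$ when $\theta=0$.

Finally, $\widetilde O(M_\pi/\sqrt d)=o(M_\pi)$. Substituting these estimates into (11) proves (1). ∎
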